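\documentclass[12pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\swapnumbers

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\cw}{\operatorname{cw}}
\newcommand{\fas}{\operatorname{fas}}

\begin{document}

\title{Graph orderings and the approximation of Heegaard genus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a connected $4$-regular graph $G$ on $n$ vertices and a prime $2\gamma+1\geq 5$, we construct a closed hyperbolic $3$-manifold in time polynomial in $n$ and $\gamma$. Its Heegaard genus is exactly $\gamma\, r(G)+3n+1$, where $r(G)$ is the least total increase in boundary size along an ordering of the vertices. The largest entry of its Scharlemann--Thompson width is within $3n$ of $2\gamma$ times the cutwidth of $G$. We deduce that, assuming the Unique Games Conjecture, Heegaard genus is NP-hard to approximate within any constant factor. For the width, the same conclusion follows without the conjecture from a recent theorem of Bonnet on cutwidth.
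\end{abstract}

\maketitle

\section{Introduction}

A closed orientable $3$-manifold can be built by attaching handles one at a time, and there are two natural ways to measure the cost of doing so. Counting the handles leads to the \textit{Heegaard genus} $g(M)$. Recording the complexity of the surfaces that appear along the way leads to the \textit{thin position} of Scharlemann and Thompson~\cite{st}. We write $w(M)$ for the largest entry of their width.

Heegaard genus is computable~\cite{li:alg}, and Bachman, Derby-Talbot and Sedgwick~\cite{bds} proved that finding its exact value is NP-hard. Their proof uses the principle, developed in~\cite{lackenby:amalg, li:amalg}, that the small splittings of a manifold glued together by complicated maps come from splittings of the pieces. Hardness of the exact value leaves open the possibility of a fast algorithm that is always correct within a factor of ten, say.

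Thin position also has a combinatorial counterpart. Johnson~\cite{johnson} based a clustering algorithm on adding the vertices of a graph one at a time and recording the number of edges that leave the growing set. Orderings of graphs have been compared with decompositions of manifolds by Lackenby~\cite{lackenby:tau}, for finite covers, and by Husz\'ar, Spreer and Wagner~\cite{hsw}, for triangulations. Husz\'ar and Spreer~\cite{hs} bound the treewidth and pathwidth of a manifold from below by those of its JSJ graph when the gluings are complicated. He and Taylor~\cite{ht} realize labeled trees by decompositions of knots.

Here we show that for $4$-regular graphs the analogy in~\cite{johnson} can be turned into a formula. For each connected $4$-regular graph $G$ on $n$ vertices and each prime $2\gamma+1\geq5$, Theorem~\ref{mainthm} provides a closed hyperbolic manifold $M$, triangulated in time polynomial in $n$ and $\gamma$, with
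$$g(M)=\gamma\, r(G)+3n+1 \qquad\text{and}\qquad |w(M)-2\gamma \cw(G)|\leq 3n.$$
The numbers $r(G)$ and $\cw(G)$ are the smallest total increase and the smallest maximum of Johnson's sequence of boundary sizes. The main ingredient is a manifold with four boundary components that behaves like a vertex of a graph: a surface can enter through \textit{any} two of them and leave through the other two with no gain in total genus.

It follows that approximating the Heegaard genus of a closed hyperbolic manifold is at least as hard as approximating the minimum feedback arc set of a directed graph. So if the Unique Games Conjecture is true and $\mathrm{P}\neq\mathrm{NP}$, no polynomial time algorithm estimates Heegaard genus within any constant factor. For $w(M)$ the conjecture is not needed, because a recent preprint of Bonnet~\cite{bonnet} proves the required hardness of cutwidth. All of our manifolds are Haken, and we make no claim about the non-Haken case.

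Section~\ref{defsect} contains the definitions and the main statement. We build the manifolds in Section~\ref{buildsect}, show in Section~\ref{edgesect} that their small splittings respect the construction, and extract an ordering from such a splitting in Section~\ref{ordersect}. The hardness results are proved in Section~\ref{approxsect}.

\section{Orderings and splittings}
\label{defsect}

Graphs are finite and may have parallel edges, but not loops. Given an ordering $o=(v_1,\dots,v_n)$ of the vertices of $G$, let $b_i$ be the number of edges with exactly one endpoint in $\{v_1,\dots,v_i\}$, so $b_0=b_n=0$.

\begin{Def}
The \textit{cutwidth} of $o$ is $\cw(o)=\max_i b_i$. The \textit{rise} of $o$ is $r(o)=\sum_i (b_i-b_{i-1})^+$, where $x^+=\max(x,0)$. Their minima over all orderings are $\cw(G)$ and $r(G)$.
\end{Def}

The rise is half of the imbalance studied in~\cite{biedl}. Let $d^-(v)$ and $d^+(v)$ count the edges from $v$ to earlier and to later vertices. If $G$ is $4$-regular then $b_i-b_{i-1}=4-2d^-(v_i)$, so
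\begin{equation}
\label{riseeq}
r(o)=2\sum_v (2-d^-(v))^+.
\end{equation}
Such a graph has $2n$ edges, and $\cw(o)\leq r(o)\leq 2n$.

Manifolds and surfaces are compact and orientable, and $g(F)$ denotes the genus of a connected surface $F$. A \textit{compression body} $V$ is a connected manifold built from balls and a product $\partial_-V\times[0,1]$ by attaching $1$-handles away from $\partial_-V\times\{0\}$. Here $\partial_-V$ is a closed surface, possibly empty or disconnected, with no sphere components. The rest of the boundary is $\partial_+V$. A \textit{Heegaard splitting} $V\cup_T W$ is a union of two compression bodies along $T=\partial_+V=\partial_+W$. It is \textit{strongly irreducible} if $T$ has compressing disks on both sides and every such disk in $V$ meets every such disk in $W$.

\begin{Def}
A \textit{generalized splitting} of a closed manifold $M$ is a decomposition along disjoint connected \textit{thin surfaces} into \textit{blocks} $B_i=V_i\cup_{T_i}W_i$, $1\leq i\leq m$, such that each thin surface lies in $\partial_-W_j$ and $\partial_-V_k$ for some $j<k$. The \textit{$i$th thick level} $S_i$ is the union of $T_i$ and the thin surfaces for which $j<i<k$. The generalized splitting is \textit{strongly irreducible} if every block is strongly irreducible and the thin surfaces are incompressible.
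\end{Def}

For a closed surface $S$, let $c(S)$ be the sum of $2g(F)-1$ over its components $F$ of positive genus. For irreducible $M$, we define $w(M)$ as the minimum of $\max_i c(S_i)$ over generalized splittings.

A generalized splitting determines a handle decomposition, with the $0$- and $1$-handles in the $V_i$. If there are $h_0$ and $h_1$ of these, then an Euler characteristic count gives
\begin{equation}
\label{handleeq}
h_1-h_0=\sum_i (g(T_i)-1)-\sum_{F\text{ thin}}(g(F)-1).
\end{equation}
Attaching the handles in order of index shows that $g(M)\leq h_1-h_0+1$.

\begin{Thm}
\label{mainthm}
Let $G$ be a connected $4$-regular graph with $n$ vertices, and let $\gamma\geq2$ be an integer such that $2\gamma+1$ is prime. In time polynomial in $n$ and $\gamma$, one can construct a triangulated closed hyperbolic $3$-manifold $M$ with
$$g(M)=\gamma\, r(G)+3n+1$$
and
$$2\gamma\cw(G)-3n\ \leq\ w(M)\ \leq\ 2\gamma\cw(G)+1.$$
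\end{Thm}

Before starting the proof we list the known facts that it uses. Write $d$ for distance in the curve graph of a surface, where two isotopy classes of essential circles are adjacent if they have disjoint representatives. The \textit{distance} of a Heegaard splitting is the least distance between boundaries of compressing disks on opposite sides.

\begin{enumerate}
\item[(A)] A compression body $V$ is irreducible, and a connected closed incompressible surface in $V$ is parallel to a component of $\partial_-V$. (See~\cite{sss}. Spheres are never called incompressible.)
\item[(B)] A manifold with a strongly irreducible Heegaard splitting is irreducible and has incompressible boundary. This is due to Haken and to Casson and Gordon~\cite{cg}.
\item[(C)] If a manifold contains a connected, properly embedded, incompressible surface $Q$ that is not boundary parallel, then its Heegaard splittings have distance at most $2-\chi(Q)$. This is Scharlemann's extension~\cite{proximity} of a theorem of Hartshorn.
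\item[(D)] A closed irreducible manifold $M\neq S^3$ has a strongly irreducible generalized splitting with $h_1-h_0+1=g(M)$ and all $g(T_i)\leq g(M)$. It also has one with $\max_i c(S_i)=w(M)$. See~\cite{st, sss}.
\end{enumerate}

\section{Building the manifold}
\label{buildsect}

Fix $G$ and $\gamma$ as in Theorem~\ref{mainthm}, and put $p=2\gamma+1$ and $g_0=2\gamma n+3n+1$.

We begin with the piece that will represent a vertex. A truncated tetrahedron has four triangular faces and four hexagonal faces. Label the hexagons $0,1,2,3$. Take $2p$ copies $P_k,P'_k$, indexed by $k\in\mathbb Z/p$, and glue hexagon $j$ of $P_k$ to hexagon $j$ of $P'_{k+j}$ by the identity. Call the result $X$. Gluing regular truncated tetrahedra is a familiar source of hyperbolic manifolds; see for instance~\cite{fmp}.

\begin{Lem}
\label{vertexlem}
The space $X$ is an orientable hyperbolic manifold whose boundary consists of four totally geodesic surfaces $F_1,\dots,F_4$ of genus $\gamma$. Moreover:
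\begin{enumerate}
\item For any $k$ of the boundary components, $0\leq k\leq4$, there is a Heegaard splitting $V\cup_TW$ of genus $\gamma\max(k,4-k)$ in which their union is $\partial_-V$.
\item For $i\neq j$, inclusion induces an isomorphism $H_1(F_i)\oplus H_1(F_j)\to H_1(X)$.
\item If a closed surface $L$ in the interior of $X$ separates $k$ boundary components from the others, then $c(L)\geq2\gamma\min(k,4-k)-3$.
\end{enumerate}
\end{Lem}

\begin{proof}
Two steps around the edge between hexagons $j$ and $j'$ lead from $P_k$ to $P_{k+j-j'}$. Since $j-j'$ generates $\mathbb Z/p$, all $2p$ copies form a single cycle around this edge. Thus $X$ is a manifold with six interior edges. It is oriented by giving the $P_k$ and the $P'_k$ opposite orientations. Each boundary component has $2p$ triangles, $3p$ edges and three vertices, so its genus is $\gamma$. Because $\pi/p<\pi/3$, there is a regular hyperbolic truncated tetrahedron whose hexagons meet each other at angle $\pi/p$ and meet the triangles at right angles. Giving each copy this shape defines the hyperbolic structure.

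In each copy take the quadrilateral that separates the triangles in $F_i$ and $F_j$ from the other two. The quadrilaterals form a closed surface $T$. Each side of $T$ is a regular neighborhood of two boundary components and the single interior edge joining them, so $T$ is a Heegaard surface of genus $2\gamma$. This proves (1) for $k=2$. Tubing a Heegaard surface to a parallel copy of a boundary component, along a vertical arc in its compression body, moves that component to the other side of the splitting and adds $\gamma$ to the genus. This gives the other cases.

The side of $T$ containing $F_i$ and $F_j$ has first homology $H_1(F_i)\oplus H_1(F_j)$. We obtain $X$ from it by attaching one $2$-handle along a separating circle of $T$, which does not change the first homology. This proves (2).

For (3) we may assume $1\leq k\leq2$. Discard components of $L$ until it is minimal with the separating property. By (2), $H_1(X)$ is generated by loops in the boundary, so each component of $L$ separates $X$. By minimality each component of $X\setminus L$ contains some $F_i$, so $L$ has at most three components. Write $X=U\cup U'$ with $U\cap U'=L$, where $U$ contains the $k$ given boundary components and $U'$ contains the others. By (2), $H_1(U')$ maps onto $H_1(X)$. The Mayer--Vietoris sequence then shows that the image of $H_1(U)$ in $H_1(X)$ is contained in the image of $H_1(L)$. So $H_1(L)$ has rank at least $2\gamma k$, and $c(L)\geq2\gamma k-3$.
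\end{proof}

Next we describe the piece that will represent an edge. Let $H$ be a closed surface of genus $\gamma+1$, and let $\alpha,\beta$ be nonseparating circles in $H$ with
\begin{equation}
\label{disteq}
d(\alpha,\beta)\geq 6g_0+6.
\end{equation}
Form $E$ from $H\times[-1,2]$ by attaching $2$-handles along $\alpha\times\{-1\}$ and $\beta\times\{2\}$. It has two boundary components, both of genus $\gamma$. The surfaces $H_s=H\times\{s\}$ with $0\leq s\leq1$ will be called \textit{leaves}. Each leaf is a Heegaard surface for $E$, and we identify it with $H$ by projection.

\begin{Lem}
\label{disklem}
The boundary of a compressing disk for a leaf in $E$ is within distance one of $\alpha$ or of $\beta$, according to the side that contains the disk.
\end{Lem}

\begin{proof}
Consider the side of $\alpha$. Put the boundary $\delta$ of the disk in minimal position with $\alpha$ and suppose that they meet. Cutting $H$ along $\alpha$ creates two boundary circles $\alpha',\alpha''$, which contain equally many endpoints of arcs of $\delta$. The intersection of the disk with the core of the $2$-handle cuts off an outermost subdisk. This gives an arc of $\delta$, say from $\alpha'$ to itself, that becomes trivial when $\alpha'$ and $\alpha''$ are capped off. By minimality, the arc cuts off an annulus around $\alpha''$. Every arc with an endpoint on $\alpha''$ must then run to $\alpha'$. So $\alpha'$ contains at least two more endpoints than $\alpha''$, a contradiction.
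\end{proof}

The splitting of $E$ along a leaf therefore has distance at least $6g_0+4$. By (B), $E$ is irreducible with incompressible boundary. By (C) it contains no essential annulus, so it is not a product.

Take a copy $X_v$ of $X$ for each vertex of $G$ and a copy $E_e$ of $E$ for each edge. If $e$ joins $u$ to $v$, glue one boundary component of $E_e$ to a boundary component of $X_u$ and the other to one of $X_v$. Use each boundary component once, and use any orientation reversing homeomorphisms. The result is $M$. Since the pieces are irreducible with incompressible boundary, $M$ is irreducible and the gluing surfaces are incompressible in $M$.

\begin{Lem}
\label{timelem}
The circles $\alpha,\beta$ and the gluing maps can be chosen so that $M$ can be triangulated in time polynomial in $n$ and $\gamma$.
\end{Lem}

\begin{proof}
Triangulate $H$, with a number of triangles polynomial in $\gamma$, so that a standard filling chain of $2\gamma+2$ circles lies in the $1$-skeleton. Let $\phi$ be the product of the positive Dehn twists about the odd circles of the chain and the negative twists about the even ones. This map is pseudo-Anosov~\cite{penner}. Gadre and Tsai~\cite{gt} proved that the stable translation length of such a map on the curve graph is at least $c_0/\gamma^2$, for an absolute constant $c_0>0$. By subadditivity, $d(\alpha,\phi^k(\alpha))\geq kc_0/\gamma^2$. So~\eqref{disteq} holds with $\alpha$ the first circle of the chain, $\beta=\phi^k(\alpha)$ and $k=O(g_0\gamma^2)$.

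We can build $E$ from $O(k\gamma)$ copies of $H\times[0,1]$, glued in sequence by single Dehn twists, with a $2$-handle along $\alpha$ at each end. A twist about a circle in the $1$-skeleton is realized by layering on polynomially many tetrahedra. Finally, cutting two triangulated surfaces of genus $\gamma$ into standard $4\gamma$-gons takes polynomial time~\cite{lpvv}, and gives a homeomorphism of either orientation between them that is simplicial on subdivisions of polynomial size. Use these homeomorphisms as the gluing maps, and extend the subdivisions over the pieces by coning.
\end{proof}

\begin{Lem}
\label{upperlem}
For every ordering $o$ of $G$, we have $g(M)\leq\gamma\, r(o)+3n+1\leq g_0$ and $w(M)\leq2\gamma\cw(o)+1$.
\end{Lem}

\begin{proof}
Use the pieces as blocks. List the $X_v$ in the order $o$, and insert each $E_e$ after the piece of its earlier endpoint and before the next vertex piece. Split $E_e$ along a leaf. Split $X_v$ as in Lemma~\ref{vertexlem}(1), with $\partial_-V$ corresponding to the edges from earlier vertices. There are $4n$ thin surfaces of genus $\gamma$, and $\sum_v\max(d^-(v),d^+(v))=2n+r(o)$. So~\eqref{handleeq} becomes
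$$h_1-h_0=\gamma(2n+r(o))-n+2n\gamma-4n(\gamma-1)=\gamma\, r(o)+3n.$$
The thick level for $X_{v_i}$ has total genus $\gamma\max(b_{i-1},b_i)$, and those for the edge pieces that follow it have total genus $\gamma b_i+1$. This gives the bound on $w(M)$.
\end{proof}

\section{Finding the edges}
\label{edgesect}

The lower bounds depend on showing that the edge pieces appear in every small strongly irreducible generalized splitting.

\begin{Thm}
\label{edgethm}
Consider a strongly irreducible generalized splitting of $M$ in which every $T_i$ has genus at most $g_0$. After an isotopy, each $E_e$ is a block whose Heegaard surface is a leaf, and each $X_v$ is a union of blocks.
\end{Thm}

Statements of this kind are known for sufficiently complicated gluings~\cite{bds, lackenby:amalg, li:amalg}. Our pieces vary with $\gamma$, so we need the explicit threshold~\eqref{disteq}. The argument is a variant of that of Scharlemann and Tomova~\cite{stomova}, arranged to allow the leaves to be nonseparating. It also uses Johnson's idea of one sweep-out spanning another~\cite{johnson:stable}. We need three lemmas, the first of which deals with the thin surfaces.

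\begin{Lem}
\label{thinlem}
A closed incompressible surface $F\subset M$ whose components have genus at most $g_0$ can be isotoped off all the $E_e$. Moreover, $M$ is hyperbolic.
\end{Lem}

\begin{proof}
Isotope $F$ to minimize its number of intersection circles with the surfaces $\partial E_e$. These circles are then essential in both surfaces. Each component $Q$ of $F\cap E_e$ is incompressible in $E_e$ and has $2-\chi(Q)\leq2g_0$, so it is boundary parallel by (C). If $Q$ had boundary, pushing it out of $E_e$ would contradict minimality. So every such $Q$ is closed, and we can push them all out.

In particular an incompressible torus in $M$ could be isotoped into some $X_v$, which is impossible since $X$ is compact and hyperbolic with geodesic boundary. Also $M$ is not Seifert fibered, because an incompressible surface of genus $\gamma$ would then be horizontal and $X$ would be an interval bundle. As $M$ is Haken, it is hyperbolic by Thurston's theorem~\cite{thurston}.
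\end{proof}

For the next two lemmas fix one edge piece $E\subset M$. A \textit{spine} of a leaf is a graph in it whose complement is a union of open disks. Spines are connected, and any two spines of the same leaf meet. A family of disjoint circles in a leaf misses some spine if and only if all of the circles are inessential.

\begin{Lem}
\label{cleanlem}
Let $\Sigma\subset M$ be a closed surface with at most two components, each of genus at most $g_0$. Suppose that $\Sigma$ misses a circle in $H_0$ isotopic to $\alpha$ and a circle in $H_1$ isotopic to $\beta$. Then after an arbitrarily small isotopy, $\Sigma$ misses a spine of some leaf.
\end{Lem}

\begin{proof}
Perturb $\Sigma$ so that it is transverse to $H_0$ and $H_1$, and so that the coordinate $s$ is a Morse function with distinct critical values on the part of $\Sigma$ between them. Choose regular values $0=s_0<\dots<s_\ell=1$ with at most one critical value between consecutive ones. Let $C_k$ be the set of isotopy classes in $H$ of the circles of $\Sigma\cap H_{s_k}$ that are essential in the leaf. Assume for contradiction that every $C_k$ is nonempty. The level circles on the two sides of a single critical value can be made disjoint in $H$, so any two members of $C_k\cup C_{k+1}$ are within distance one.

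Call $k$ \textit{low} if some member of $C_k$ is within distance one of $\alpha$, and \textit{high} if some member is within distance one of $\beta$. By hypothesis $0$ is low and $\ell$ is high. Let $j$ be the first high index and let $i\leq j$ be the last low index up to $j$. If $j-i\leq1$ then $d(\alpha,\beta)\leq3$, so we have $j\geq i+2$.

Let $Z$ be the collection of circles of $\Sigma\cap H_{s_k}$, for $i<k<j$, that are essential in their leaves. We claim that they are essential in $\Sigma$. Otherwise, passing to an innermost one in its leaf, we find such a circle that bounds a disk whose interior meets this leaf only in circles inessential in the leaf. Disk exchanges remove these intersections. They also remove the intersections with $\partial E$, which is incompressible. Lemma~\ref{disklem} now shows that $k$ is low or high, contrary to the choice of $i$ and $j$.

The circles of $Z$ therefore fall into at most $6g_0$ families of circles that are parallel in $\Sigma$. List each family so that consecutive members cobound an annulus containing no other member of $Z$. Let $P=H\times[s_{i+1},s_{j-1}]$. Suppose that $z$ and $z'$ are consecutive, with annulus $A$, and that $z$ lies in the interior of $P$. The component of $A\cap P$ containing $z$ is a planar surface. Its boundary consists of $z$, possibly $z'$, and circles that are inessential in $\partial P$. Cap off the latter by disks in $\partial P$. Since $z$ is not null-homotopic in $P$, the circle $z'$ must occur, and the two circles are homotopic in $P$. They thus define the same class in $H$.

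Now take a circle of $Z$ whose class is not in $C_{i+1}\cup C_{j-1}$. Applying the last paragraph repeatedly shows that it has the same class as the first member of its family. So $C_{i+1}\cup\dots\cup C_{j-1}$ has at most $6g_0$ members outside $C_{i+1}\cup C_{j-1}$. This union spans a connected subgraph of the curve graph, which must contain a path of length at most $6g_0+1$ from $C_{i+1}$ to $C_{j-1}$. The ends of the path are within distance two of $\alpha$ and $\beta$ respectively. Hence $d(\alpha,\beta)\leq6g_0+5$, contradicting~\eqref{disteq}.
\end{proof}

\begin{Lem}
\label{thicklem}
Let $B=V\cup_TW$ be a block of a generalized splitting as in Theorem~\ref{edgethm}. If $E$ lies in the interior of $B$, then $T$ is isotopic in $B$ to a leaf.
\end{Lem}

\begin{proof}
Let $f:B\to[0,1]$ be a sweep-out for the splitting. So $f^{-1}(0)$ is the union of $\partial_-V$ and a graph, $f^{-1}(1)$ is the union of $\partial_-W$ and a graph, and the other levels are parallel to $T$. The circles $\alpha\subset H_0$ and $\beta\subset H_1$ bound disjoint disks. After changing $f$ by an isotopy, we can assume that these disks lie in regular levels, with $H_0$ and $H_1$ transverse to the levels along the two circles.

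Now perturb $f$ into general position with respect to the leaves, as in~\cite{rs}. Then $H_0$ and $H_1$ still contain level circles isotopic to $\alpha$ and $\beta$. For every $s$ and every $t\in(0,1)$, the restriction of $f$ to $H_s$ has at most two critical points at level $t$, each nondegenerate or of birth-death type. Each component of $H_s\cap f^{-1}(t)$ is therefore a graph with first Betti number at most three.

We first find a level that separates two spines. Let
$$a=\sup_\Gamma\ \min_\Gamma f,\qquad b=\inf_\Gamma\ \max_\Gamma f,$$
where $\Gamma$ ranges over all spines of all leaves. A generic leaf meets $f^{-1}(\{0,1\})$ in a finite set, so $a>0$ and $b<1$. Suppose that $a\leq b$, and choose $t\in[a,b]$. Given a small $\epsilon>0$, apply Lemma~\ref{cleanlem} to the union of a generic level in $(t-\epsilon,t)$ and a generic level in $(t,t+\epsilon)$. The resulting spine cannot lie above the upper surface, since $t\geq a$, or below the lower one, since $t\leq b$. So it lies in $f^{-1}(t-\epsilon,t+\epsilon)$. Let $\epsilon$ tend to zero along a sequence for which the corresponding leaves converge to some $H_s$. Projecting the spines to $H_s$, we find that a regular neighborhood of a component of $H_s\cap f^{-1}(t)$ contains a spine. This is impossible because the first homology of $H$ has rank $2\gamma+2>3$.

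So $a>b$. Replacing $T$ by a generic level between $b$ and $a$, we obtain spines $\Gamma^-$ and $\Gamma^+$ in the interiors of $V$ and $W$. They are disjoint, so they lie in distinct leaves $H^-$ and $H^+$.

We will use the following consequence of strong irreducibility. Suppose that $T'$ is obtained from $T$ by one or more compressions into $W$, with any resulting spheres discarded. Then $T'$ divides $B$ into a union of compression bodies inside $W$ and a manifold $R\supset V$. The surface $T$ is a strongly irreducible Heegaard surface for $R$. By (A) and (B), both sides of $T'$ are irreducible and $T'$ is incompressible in $R$. The same holds with $V$ and $W$ exchanged. It follows that in any sequence of compressions starting from $T$, all of the compressions are to the same side. It also follows that, at every stage, exchanging a disk of the surface for a disk with the same boundary and with interior disjoint from the surface is an isotopy.

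Every circle of $T\cap(H^-\cup H^+)$ bounds a disk in its leaf that misses the spine. Remove these circles, innermost first, by compressions and disk exchanges. Then compress as far as possible in the complement of $H^-\cup H^+$, discarding spheres. The resulting surface $T'$ still separates $\Gamma^-$ from $\Gamma^+$. So it has a component $Q$ in the product region between $H^-$ and $H^+$. This component is incompressible in the product, and is therefore parallel to the leaves.

Suppose that at least one compression took place, say into $W$. The circles $\alpha$ and $\beta$ in $Q$ bound disks in $E$ whose interiors miss $Q$ and which leave $Q$ on opposite sides. Choose the disk that leaves $Q$ into $R$. Remove its intersections with the other components of $T'$ by compressions and disk exchanges on those components, innermost in the disk first. This does not affect $Q$. The disk is now a compressing disk for the new surface on the side containing $V$, which we have seen to be impossible. So no compression took place, and $T$ is isotopic to $Q$.
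\end{proof}

\begin{proof}[Proof of Theorem~\ref{edgethm}]
The thin surfaces have genus at most $g_0$. By Lemma~\ref{thinlem}, we can assume that each $E_e$ lies in the interior of a block $B$. By Lemma~\ref{thicklem}, a leaf of $E_e$ is a Heegaard surface for $B$ isotopic to the given one. The two components of $\partial E_e$ are incompressible and lie on opposite sides of this leaf. By (A), $B$ is the union of $E_e$ and two collars.

A collar cannot contain another edge piece, since the boundary components of that piece would be horizontal in the collar and the piece would be a product. Thus different edge pieces lie in different blocks, and each collar lies in the adjacent vertex piece. Two of these collars cannot share a boundary component, since $X$ is not a product. Shrinking the collars gives the required isotopy.
\end{proof}

\section{Recovering an ordering}
\label{ordersect}

Theorem~\ref{edgethm} does not say that $X_v$ is a single block. The splitting may enter and leave $X_v$ several times, so it does not visibly order the vertices. It does order the edges: let $\tau(e)$ be the index of the block $E_e$. Call the two edges at $v$ with the smallest values of $\tau$ the \textit{first edges} at $v$, and let $\sigma(v)$ be the larger of these two values. Let $o$ be an ordering of the vertices by increasing $\sigma$, with ties broken arbitrarily. We will show that this ordering is no more complicated than the splitting.

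\begin{Lem}
\label{genuslem}
For a generalized splitting as in Theorem~\ref{edgethm}, we have $h_1-h_0\geq\gamma\, r(o)+3n$.
\end{Lem}

\begin{proof}
Direct each edge $e$ from the vertex whose piece meets $\partial_-V_{\tau(e)}$ to the vertex whose piece meets $\partial_-W_{\tau(e)}$. Let $m_v$ be the number of edges directed into $v$. Let $q_v\in\{0,1,2\}$ be the number of first edges at $v$ that are directed out of $v$.

The splitting builds $X_v$ from collars of the $m_v$ incoming boundary components by attaching handles. We regard the collar for $e$ as appearing at time $\tau(e)$, and the handles of $B_i$ as being attached at time $i$. Call a $1$-handle \textit{joining} if its feet lie in different components of the part of $X_v$ built so far. Since $X_v$ is connected, its joining $1$-handles outnumber its $0$-handles by exactly $m_v-1$.

The part of $X_v$ built by time $\sigma(v)$ contains the boundary components for both first edges. By Lemma~\ref{vertexlem}(2), its first Betti number is at least $4\gamma$. The collars present at that time contribute $2\gamma(2-q_v)$. A handle can raise the first Betti number only if it is a $1$-handle that is not joining, and then only by one. So there are at least $2\gamma q_v$ such handles, and $X_v$ contributes at least $2\gamma q_v+m_v-1$ to $h_1-h_0$. Each of the $2n$ edge blocks contributes one, and $\sum_v m_v=2n$. Hence
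\begin{equation}
\label{qeq}
h_1-h_0\geq2\gamma\sum_v q_v+3n.
\end{equation}

Let $e$ be a first edge at $v$, with other endpoint $u$. If $e$ is not a first edge at $u$, then $\sigma(u)<\tau(e)\leq\sigma(v)$, so $e$ is counted in $d^-(v)$. If $e$ is a first edge at both endpoints, then it is counted in $d^-$ at one of them and not at the other. Thus $\sum_v(2-d^-(v))^+$ is at most the number of edges that are first at both endpoints. Each such edge is counted in $q_v$ at its tail. By~\eqref{riseeq} we have $r(o)\leq2\sum_v q_v$, and the Lemma follows from~\eqref{qeq}.
\end{proof}

\begin{Lem}
\label{widthlem}
For a generalized splitting as in Theorem~\ref{edgethm}, we have $\max_i c(S_i)\geq2\gamma\cw(o)-3n$.
\end{Lem}

\begin{proof}
Let $A=\{v_1,\dots,v_j\}$ be an initial segment of $o$ with $b_j=\cw(o)$, and put $i=\sigma(v_j)$. Call an edge \textit{early} if $\tau(e)\leq i$ and \textit{late} otherwise. Let $k_v$ be the number of early edges at $v$. Then $k_v\geq2$ for $v\in A$ and $k_v\leq2$ for $v\notin A$. An edge leaving $A$ is either a late edge at a vertex of $A$ or an early edge at a vertex outside $A$. So
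$$b_j\leq\sum_v\min(k_v,4-k_v).$$

Let $L=\partial(B_1\cup\dots\cup B_i)$. This is a union of thin surfaces obtained from $S_i$ by compressions, so $c(L)\leq c(S_i)$. After we push it slightly into the interior, $L\cap X_v$ separates the boundary components for the early edges at $v$ from those for the late edges. Summing Lemma~\ref{vertexlem}(3) over $v$ gives $c(L)\geq2\gamma b_j-3n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
The running time, the upper bounds and hyperbolicity come from Lemmas~\ref{timelem}, \ref{upperlem} and~\ref{thinlem}. Since $g(M)\leq g_0$ and $w(M)\leq4\gamma n+1$, both generalized splittings in (D) have all $g(T_i)\leq g_0$. Apply Lemma~\ref{genuslem} to the first and Lemma~\ref{widthlem} to the second to obtain the lower bounds.
\end{proof}

\section{Approximation}
\label{approxsect}

We say that a quantity $x$ can be \textit{approximated within} $C\geq1$ if a polynomial time algorithm returns a number between $x$ and $Cx$. The algorithm is not required to exhibit a splitting or an ordering. Throughout this section, the input for $g$ and $w$ is a triangulation of a closed orientable hyperbolic $3$-manifold.

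For a directed graph $\Lambda$, let $\fas(\Lambda)$ be the size of a smallest \textit{feedback arc set}, that is, a set of arcs meeting every directed cycle. Equivalently, it is the least number of arcs that point backward in an ordering of the vertices.

\begin{Thm}
\label{fasthm}
If Heegaard genus can be approximated within $C$, then $\fas$ can be approximated within $(1+\epsilon)C$ for every fixed $\epsilon>0$.
\end{Thm}

The proof needs two lemmas about graphs. Call a directed graph \textit{balanced} if every vertex has two incoming and two outgoing arcs.

\begin{Lem}
\label{wirelem}
Given a strongly connected directed graph $\Lambda$ with $m\geq2$ arcs and an integer $N\geq2$, one can construct, in time polynomial in $m$ and $N$, a connected balanced directed graph $\Lambda_N$ with
$$N\fas(\Lambda)\leq\fas(\Lambda_N)\leq N\fas(\Lambda)+m.$$
\end{Lem}

\begin{proof}
A \textit{turn} at a vertex $x$ of $\Lambda$ is a pair $(a,a')$ of arcs such that $a$ ends at $x$ and $a'$ starts at $x$. Fix an order on the turns at each vertex. The vertex set of $\Lambda_N$ consists of $N$ copies of the set of all turns. For each arc $a$, list the turns of the form $(\cdot,a)$ in the fixed order, followed by those of the form $(a,\cdot)$. The \textit{wire} of $a$ is a directed cycle that visits this list in the first copy, then in the second, and so on, returning from the last copy to the first. The arcs of $\Lambda_N$ are those of the wires. Each turn lies on two wires, so $\Lambda_N$ is balanced. It is connected because $\Lambda$ is strongly connected.

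Given an optimal ordering of $\Lambda$, order the vertices of $\Lambda_N$ first by copy, then by the vertex at which the turn lies, then by the fixed order. Each copy contains $\fas(\Lambda)$ backward arcs, and the $m$ returning arcs are the only others. This proves the upper bound.

Now fix a feedback arc set of $\Lambda_N$ and one of the copies. Mark an arc of $\Lambda$ if its wire loses an arc within this copy. Suppose that unmarked arcs $a_1,\dots,a_k$ form a directed cycle. Following the wire of each $a_i$ from $(a_{i-1},a_i)$ to $(a_i,a_{i+1})$, with indices modulo $k$, gives a closed directed walk that avoids the feedback arc set. This is impossible, so at least $\fas(\Lambda)$ arcs are marked. Summing over the copies proves the lower bound.
\end{proof}

\begin{Lem}
\label{splitlem}
Let $\Lambda$ be a connected balanced directed graph. Form $G$ by replacing each vertex $x$ with two vertices $x^-,x^+$ joined by two parallel edges, and each arc from $x$ to $y$ with an edge $x^+y^-$. Then $G$ is connected and $4$-regular, and $r(G)=2\fas(\Lambda)$.
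\end{Lem}

\begin{proof}
The first two claims are immediate. Given an ordering of $\Lambda$, replace each $x$ by $x^-,x^+$ in that order. Then $d^-(x^+)\geq2$, and $2-d^-(x^-)$ is the number of backward arcs ending at $x$. By~\eqref{riseeq}, $r(G)\leq2\fas(\Lambda)$.

Conversely, let $o$ be an ordering of $G$. Let $x^*$ be the earlier of $x^-$ and $x^+$. Call $x$ \textit{forward} if $x^*=x^-$ and \textit{reversed} otherwise. Both parallel edges at $x^*$ lead to a later vertex. Of the other two edges at $x^*$, delete those that lead to later vertices. There are $2-d^-(x^*)$ of them, so doing this for every $x$ deletes at most $r(o)/2$ arcs of $\Lambda$.

An arc from a reversed vertex $x$ to a forward vertex $y$ corresponds to the edge $x^*y^*$, so it has been deleted. A surviving directed cycle therefore consists only of forward vertices or only of reversed vertices. In the first case, each of its arcs from $x$ to $y$ satisfies $x^-<x^+<y^-$ in the ordering. In the second case, each satisfies $y^+<y^-<x^+$. Neither can hold all the way around a cycle. So $\fas(\Lambda)\leq r(o)/2$.
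\end{proof}

\begin{proof}[Proof of Theorem~\ref{fasthm}]
Since $\fas$ is additive over strongly connected components, it suffices to consider a strongly connected $\Lambda$ with $m\geq2$ arcs, for which $\fas(\Lambda)\geq1$. Let $N=\max(2,\lceil(m+1)/\epsilon\rceil)$. Apply Lemma~\ref{splitlem} to $\Lambda_N$ to get a graph $G$, say with $n$ vertices. By Bertrand's postulate and trial division, we can find a prime $2\gamma+1$ with $3n+1\leq\gamma\leq6n+2$. Theorem~\ref{mainthm} gives, in polynomial time, a manifold with $g(M)=2\gamma\fas(\Lambda_N)+3n+1$. Therefore
$$\fas(\Lambda)\ \leq\ \frac{g(M)}{2\gamma N}\ \leq\ \fas(\Lambda)+\frac{m+1}{N}\ \leq\ (1+\epsilon)\fas(\Lambda).$$
Dividing the estimate for $g(M)$ by $2\gamma N$ gives the required estimate.
\end{proof}

Guruswami, H\aa stad, Manokaran, Raghavendra and Charikar~\cite{ghmrc} proved that the Unique Games Conjecture makes $\fas$ NP-hard to approximate within every constant. This gives the following.

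\begin{Coro}
Assuming the Unique Games Conjecture, for every constant $C$ it is NP-hard to approximate the Heegaard genus of a closed hyperbolic $3$-manifold within $C$.
\end{Coro}

Without the conjecture we get a fixed factor. Karp's reduction~\cite{karp} from vertex cover to feedback arc set preserves the optimum. A recent preprint~\cite{vc} proves that vertex cover is NP-hard to approximate within any factor below two, and Theorem~\ref{fasthm} transfers this to Heegaard genus.

We turn finally to the width.

\begin{Thm}
\label{cwthm}
If $w$ can be approximated within $C$, then the cutwidth of an arbitrary graph can be approximated within $48C$.
\end{Thm}

\begin{proof}
It suffices to consider a connected graph $G_0$ with at least one edge. Form $G_1$ by replacing each vertex of degree $k$ with a $k\times k$ grid, attaching its $k$ edges to distinct vertices of the first row. Then $G_1$ has maximum degree at most four. Take the grids in an optimal order for $G_0$, and list each one row by row. A cut through a grid contains at most $k+1$ grid edges, at most $k$ edges attached to that grid and at most $\cw(G_0)$ others. Since $k\leq2\cw(G_0)$, this shows that $\cw(G_1)\leq6\cw(G_0)$.

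Conversely, given an ordering of $G_1$, order the vertices of $G_0$ by the time at which their grids first acquire a complete row. For an initial segment $A$ of $G_1$, call a grid \textit{inside} if $A$ contains one of its rows, and \textit{outside} otherwise. In each grid, the number of first row vertices whose side differs from that of the grid is at most the number of cut grid edges. Indeed, either all $k$ rows are cut, or some row lies entirely on the side of the grid, in which case each of these vertices lies in its own cut column. So the cut of $G_0$ defined by the inside grids is no larger than the cut defined by $A$. Hence $\cw(G_0)\leq\cw(G_1)$.

Now take two copies of $G_1$ and join each vertex $v$ to its twin by $4-\deg(v)$ parallel edges. The resulting graph $G$ is $4$-regular, and it is connected because the corners of the grids have degree less than four. Listing twins consecutively shows that
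$$\cw(G_0)\leq\cw(G)\leq2\cw(G_1)+4\leq16\cw(G_0).$$
If $G$ has $n$ vertices, choose $\gamma$ as in the proof of Theorem~\ref{fasthm}. Theorem~\ref{mainthm} gives $\gamma\cw(G)\leq w(M)\leq3\gamma\cw(G)$, so $\cw(G_0)\leq w(M)/\gamma\leq48\cw(G_0)$.
\end{proof}

Bonnet's preprint~\cite{bonnet} proves that cutwidth is NP-hard to approximate within every constant. Combining this with Theorem~\ref{cwthm}, we conclude:

\begin{Coro}
For every constant $C$, it is NP-hard to approximate $w(M)$ within $C$ for closed hyperbolic $3$-manifolds $M$.
\end{Coro}

\end{document}
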